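# Fragmented Obedient Equilibria Exist for All Continuous Nondecreasing Latencies

Claude

*Autonomous unpublished manuscript*

## Abstract

In a fragmented obedient equilibrium (FOE), each of several competing mediators minimizes the travel cost of its own nonatomic population over the recommendation policies that this population will follow. Wang and Anastasopoulos (2026) proved that an FOE exists if the obedient policy sets are lower hemicontinuous. We show that this assumption can fail, and we remove it: an FOE exists for all continuous nondecreasing latencies and every tolerance $\epsilon\ge0$. The theorem also allows several origin–destination pairs, class-dependent tolerances, and a finite random state about which mediators have private signals. The proof restores obedience by letting users re-equilibrate under a switching charge equal to their tolerance. For Lipschitz latencies, we give a sharp square-root bound on the cost of this repair. Finally, monotonicity cannot be weakened. For every continuous latency that is not nondecreasing, there is a game with three origin–destination pairs and no FOE in which one edge has that latency and all other latencies are nondecreasing.

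## 1 Introduction

### 1.1 Motivation

Consider a navigation platform that sends some of its drivers along a detour to keep a bridge clear for the rest. The drivers accept because the detour is only slightly slower. A competing platform then changes its routing a little, and the detour becomes just too slow to be accepted. The first platform must revise its plan, which may in turn upset the competitor's plan. Is there always a profile of plans that no platform wants or needs to revise?

Wang and Anastasopoulos (2026) call such a profile a fragmented obedient equilibrium. Their existence theorem assumes that every obedient policy can be approximated by obedient policies when the rivals move slightly. This is a condition on a correspondence between spaces of measures, and they list the reliance on it among their open questions.

In this paper, we prove existence from the primitives of the model alone. When its rivals move slightly, a mediator may lose every policy close to the one it was using. We show that it still has an obedient policy, possibly a very different one, that is almost as cheap.

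### 1.2 Related work

The closest result is Theorem 1 of Wang and Anastasopoulos (2026), from whom we take the equilibrium concept and the fixed-point framework. They also give a moment formulation for affine latencies and propose several origin–destination pairs as an extension. Zhu and Savla (2022) study obedient recommendations by a single planner under an uncertain state.

An FOE is an equilibrium of a generalized game (Debreu, 1952) and a routing version of the principals' equilibrium of Myerson (1982). Myerson showed that a principals' equilibrium need not exist, because incentive-compatible sets need not be lower hemicontinuous. Roberson (2026) obtains existence when agents accept a positive amount of ex ante regret, and exact existence in a class of contests whose feasible sets vary continuously. Neither result covers FOE, whose tolerance is conditional on each recommendation and does not make the feasible sets continuous.

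Tian and Zhou (1992) showed that lower hemicontinuity in the maximum theorem can be replaced by *feasible path transfer lower semicontinuity*. Their condition asks that nearby feasible sets contain points of almost equally good value. Our main task is to prove that routing games always have this property.

The proof builds on the essential uniqueness of Wardrop equilibrium (Beckmann et al., 1956), extended to Bayesian routing by Wu et al. (2021). Koessler et al. (2025) use a uniqueness property of this kind to implement the total payoff of an obedient outcome in every equilibrium, for a single designer. At zero tolerance, our Lemma 2(d) is a close relative of their result. Switching costs in population games are studied by Gentile et al. (2019). The question of exactly which latencies guarantee existence follows Harks and Klimm (2012), who asked it for weighted congestion games.

### 1.3 Contributions and examples

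We prove that an FOE exists whenever latencies are continuous and nondecreasing (Theorem 4). This removes the lower-hemicontinuity assumption from the earlier theorem. It also extends that theorem to finitely many user classes and finitely many states. Limits of approximate equilibria are exact equilibria (Corollary 5). For Lipschitz latencies, a mediator facing fixed rivals can remove an obedience residual $\eta$ at cost $O(\sqrt\eta)$ (Theorem 6). For polynomial latencies, some FOE is finitely supported (Corollary 7).

Three constructions mark the scope of the theorem. Lower hemicontinuity can fail on two parallel links (Proposition 1). With several origin–destination pairs, no further continuous function can be admitted as a latency (Theorem 8). With one pair and a positive tolerance, existence can fail on two links when one latency is not monotone (Proposition 9).

## 2 Model

### 2.1 Network

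Fix a finite directed network with edge set $E$. A state $\omega$ is drawn from a finite set $\Omega$ according to a common prior with full support. In state $\omega$, edge $e$ has latency $c_e^\omega:\mathbb R_+\to\mathbb R_+$. Except in Section 5, every latency is continuous and nondecreasing.

Users are nonatomic and belong to finitely many classes $i\in I$. Class $i$ has a demand $s_i>0$, a tolerance $\epsilon_i\ge0$, and a nonempty finite set $\mathcal R_i$ of paths between its origin and destination. Routes are labeled by class, so the sets $\mathcal R_i$ are disjoint. We write $r\sim q$ when two routes belong to the same class, and $\epsilon_r$ for the tolerance of the class of $r$.

### 2.2 Mediators

The classes are partitioned into nonempty sets $I_1,\dots,I_K$, and mediator $k$ serves $I_k$. Its routes are $\mathcal R^k=\bigcup_{i\in I_k}\mathcal R_i$, its total demand is $d_k=\sum_{i\in I_k}s_i$, and its feasible flows are
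$$
\mathcal F_k=\Big\{g\in\mathbb R_+^{\mathcal R^k}:\ \sum_{r\in\mathcal R_i}g_r=s_i\ \text{ for all } i\in I_k\Big\}.
$$
A flow $g$ places load $u_e(g)=\sum_{r\ni e}g_r$ on edge $e$. A flow profile $f=(f^{(1)},\dots,f^{(K)})$ gives edge loads and route costs
$$
F_e=\sum_k u_e(f^{(k)}),\qquad C_r(f)=\sum_{e\in r}c_e^\omega(F_e).
$$
We suppress the dependence of $C_r$ on the state.

### 2.3 Mediation Policies

Mediator $k$ observes a signal $\theta_k(\omega)$ with range $\Theta_k$. A policy $\tau_k$ assigns a Borel probability measure on $\mathcal F_k$ to each signal. The policy space $\Phi_k=\Delta(\mathcal F_k)^{\Theta_k}$ and the profile space $\Phi=\prod_k\Phi_k$ carry the product weak topology.

Conditional on $\omega$, the flows $f^{(k)}\sim\tau_k(\cdot\mid\theta_k(\omega))$ are independent. A user of class $i\in I_k$ is then recommended route $r\in\mathcal R_i$ with probability $f^{(k)}_r/s_i$ and observes nothing else. Expectations are over the state and the sampled flows.

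### 2.4 Objectives and Obedience

Mediator $k$ minimizes
$$
J_k(\tau_k,\tau_{-k})=\mathbb E\Big[\sum_{r\in\mathcal R^k}f_r^{(k)}C_r(f)\Big].
$$

**Definition 1 (Obedience).** A policy $\tau_k$ is *obedient* against $\tau_{-k}$ if
$$
\mathbb E\big[f_r^{(k)}\big(C_r(f)-C_q(f)-\epsilon_r\big)\big]\le0\qquad\text{for all } r\sim q\text{ in }\mathcal R^k. \tag{1}
$$
The set of these policies is $\mathcal O_k(\tau_{-k})$.

When $\mathbb E[f_r^{(k)}]>0$, inequality (1) says that a user told to take $r$ expects to save at most $\epsilon_r$ by taking $q$.

Define the *switching charge* by $\sigma_{rq}=\epsilon_r$ for $q\ne r$ and $\sigma_{rr}=0$. The *obedience residual* is
$$
\eta_k(\tau)=\sum_{r\in\mathcal R^k}\max_{q\sim r}\ \mathbb E\big[f_r^{(k)}\big(C_r(f)-C_q(f)-\sigma_{rq}\big)\big]. \tag{2}
$$
Taking $q=r$ shows that each maximum is nonnegative. Thus $\eta_k(\tau)=0$ exactly when $\tau_k$ is obedient against $\tau_{-k}$.

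### 2.5 Fragmented Obedient Equilibrium

Let $V_k(\tau_{-k})$ be the infimum of $J_k(\cdot,\tau_{-k})$ over $\mathcal O_k(\tau_{-k})$, and let $BR_k(\tau_{-k})$ be the set of minimizers.

**Definition 2 (FOE).** A profile $\tau\in\Phi$ is a *fragmented obedient equilibrium* if $\tau_k\in BR_k(\tau_{-k})$ for every $k$.

The *base model* has one state, one class per mediator, a common set of paths between one origin and one destination, and a common tolerance $\epsilon$. It is exactly the model of Wang and Anastasopoulos (2026).

## 3 Existence of FOE

The existence proof proceeds in three stages. We first construct a repair that makes any policy obedient and does not raise the cost of a policy that was obedient already. We then use the repair to show that the optimal obedient cost $V_k$ is continuous. This gives the best responses a closed graph, and a fixed-point theorem applies.

### 3.1 Failure of Lower Hemicontinuity

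Lower hemicontinuity of $\mathcal O_k$ means that whenever $\tau_{-k}^n\to\tau_{-k}$, each policy in $\mathcal O_k(\tau_{-k})$ is a limit of policies in $\mathcal O_k(\tau^n_{-k})$. This property cannot be derived from the model, even at positive tolerances.

**Proposition 1 (Discontinuous obedient sets).** *In the base model, take two parallel links with $c_1(w)=0$ and $c_2(w)=\min\{(w-1)_+,1\}$, and two mediators with demands $1$ and $2$. For every $\epsilon\in[0,1)$, the correspondence $\mathcal O_1$ is not lower hemicontinuous.*

In this network all policies are obedient when $\epsilon\ge1$. The assumption therefore fails at every tolerance at which obedience is a restriction.

### 3.2 Stable Reassignments

Fix a profile $\tau$ and a mediator $k$, and write $g=f^{(k)}$. We treat the recommendations of $\tau_k$ as provisional. In an auxiliary game, a user holding recommendation $r$ may take route $q$ by paying $\sigma_{rq}$, while rival flows stay as they are. The mediator then recommends the routes chosen in an equilibrium of that game. The charges are never actually paid.

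A *reassignment* is a row-stochastic matrix $P$ indexed by $\mathcal R^k$, with $P_{rq}=0$ unless $r\sim q$. It maps $g$ to the flow $gP\in\mathcal F_k$, where $(gP)_q=\sum_rg_rP_{rq}$. The policy $\tau_kP$ samples $g$ as $\tau_k$ does and then recommends $gP$. The matrix does not depend on the signal or on $g$.

**Definition 3 (Stable reassignment).** For $r\sim q$, let
$$
D_{rq}(P)=\mathbb E_\tau\big[g_r\big(C_q(gP,f^{(-k)})+\sigma_{rq}\big)\big].
$$
A reassignment $P$ is *stable at $\tau$* if
$$
P_{rq}\big(D_{rq}(P)-D_{rq'}(P)\big)\le0\qquad\text{for all } r\sim q\sim q'. \tag{3}
$$

**Lemma 2 (Repair).** *Fix $\tau\in\Phi$ and a mediator $k$.*

*(a) A stable reassignment exists.*

*Let $P$ be any stable reassignment, and let $F_e$ and $F'_e$ be the edge loads before and after $g$ is replaced by $gP$.*

*(b) The policy $\tau_kP$ is obedient against $\tau_{-k}$.*

*(c) The loads satisfy*
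$$
\sum_{e\in E}\mathbb E\big[(F'_e-F_e)\big(c^\omega_e(F'_e)-c^\omega_e(F_e)\big)\big]\le\eta_k(\tau). \tag{4}
$$

*(d) If $\tau_k$ is obedient against $\tau_{-k}$, then $c^\omega_e(F'_e)=c^\omega_e(F_e)$ almost surely for every $e$, and $J_k(\tau_kP,\tau_{-k})\le J_k(\tau)$.*

Part (d) holds for every stable reassignment, including those far from the identity. This is what replaces lower hemicontinuity. Repairs against nearby rivals may converge to a policy other than the original one, but that policy is no more expensive.

### 3.3 The Existence Theorem

We allow the latencies $c$ and tolerances $\epsilon$ to vary along with the rival policies. Convergence of latencies means uniform convergence on $[0,\sum_is_i]$, within the continuous nondecreasing functions.

**Proposition 3 (Continuity of the optimal obedient cost).** *The infimum defining $V_k$ is attained, and $V_k$ is jointly continuous in $(\tau_{-k},c,\epsilon)$.*

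**Theorem 4 (Existence of FOE).** *Every game of Section 2 with continuous nondecreasing latencies has a fragmented obedient equilibrium, and its set of equilibria is compact. In particular, the base model has an FOE for every network, every number of mediators, and every $\epsilon\ge0$.*

Appendix A contains the proofs for this section.

## 4 Approximate Obedience and Finite Support

### 4.1 Limits of Approximate Equilibria

Numerical methods produce profiles with small obedience residuals and small optimality gaps. In general games among principals, limits of such profiles need not be equilibria (Roberson, 2026, Section 3). Continuity of $V_k$ rules this out here.

**Corollary 5 (Stability).** *Let $(c^n,\epsilon^n)\to(c,\epsilon)$, and mark quantities in the $n$th game by a superscript $n$. Suppose that profiles $\tau^n$ satisfy, for every $k$,*
$$
\eta^n_k(\tau^n)\to0,\qquad \limsup_n\big(J_k^n(\tau^n)-V_k^n(\tau^n_{-k})\big)\le0 .
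$$
*Then every limit point of $(\tau^n)$ is an FOE of the limit game.*

### 4.2 The Cost of Restoring Obedience

A small residual can hide a large conditional violation on a rarely recommended route. The repair removes all such violations for one mediator against fixed rivals, and its cost is controlled by the residual.

**Theorem 6 (Cost of repair).** *Suppose that all latencies are nondecreasing and $L$-Lipschitz, and that every route has at most $N$ edges. For every profile $\tau$ and every reassignment $P$ of mediator $k$ that is stable at $\tau$,*
$$
V_k(\tau_{-k})\le J_k(\tau_kP,\tau_{-k})\le J_k(\tau)+d_k\sqrt{NL\,\eta_k(\tau)} .
$$
*In the resulting bound on $V_k(\tau_{-k})-J_k(\tau)$, neither the exponent $1/2$ of $\eta_k$ nor the leading constant $1$ can be improved, even in the base model.*

The bound does not depend on the number of routes, states, or rivals.

### 4.3 Polynomial Latencies

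For affine latencies in the base model, Theorem 4 shows that the moment-space equilibrium problem of Wang and Anastasopoulos (2026) always has a solution. A Carathéodory argument like theirs gives finite supports for higher degrees and for the general model.

**Corollary 7 (Finitely supported equilibria).** *If all latencies are polynomials of degree at most $p$ that are nondecreasing on $\mathbb R_+$, there is an FOE in which each $\tau_k(\cdot\mid\theta)$ is supported on at most*
$$
p|E|+\sum_{i\in I_k}|\mathcal R_i|(|\mathcal R_i|-1)+2
$$
*flows.*

These three results are proved in Appendix B.

## 5 Necessity of Monotone Latencies

Parts (a) and (b) of Lemma 2 use only continuity. Even without monotonicity, therefore, obedient policies and best responses exist against all rivals. An equilibrium need not exist, and any decrease in a single latency is enough to build a counterexample.

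**Theorem 8 (The latency class is maximal).** *Let $c:\mathbb R_+\to\mathbb R_+$ be continuous and not nondecreasing, and let $\epsilon\ge0$. There is a game with no FOE in which one edge has latency $c$ and every other latency is continuous and nondecreasing. The game has one state and three mediators, each serving one class with its own origin–destination pair and tolerance $\epsilon$.*

Together with Theorem 4, this gives a characterization. Consider any family of continuous latencies that contains the nondecreasing ones. It guarantees an FOE in every game of Section 2 if and only if it contains nothing else.

The construction realizes a best-response cycle like that of Myerson (1982) inside a network. One mediator has a cheap policy that is obedient only if its rival avoids a certain route, and the rival wants that route exactly when the cheap policy is used. For a suitably chosen latency, existence also fails in the base model.

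**Proposition 9 (Nonexistence on two links).** *For every $\epsilon>0$, there is a game with no FOE that has two mediators and two parallel links, and that meets every assumption of the base model except monotonicity of one latency.*

Both constructions appear in Appendix C.

## 6 Discussion

The proof of Theorem 4 uses the form of the latencies only to conclude from (4) that they are unchanged. It therefore also covers continuous latencies that depend on the whole load vector, provided that in each state
$$
(F'-F)\cdot\big(c(F')-c(F)\big)\ge0,\quad\text{with equality only if } c(F')=c(F).
$$

Other objectives are covered as well. In the proof of Lemma 2(d), the stability inequality can be summed over one class at a time. Repairing an obedient policy thus raises the cost of none of the mediator's own classes, and it leaves the cost of every other class unchanged. Existence follows whenever each mediator minimizes a weighted sum of class costs with nonnegative weights on its own classes. A public platform that minimizes social cost is one example.

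Some questions remain open. Corollary 5 identifies the limits of a successful computation, but we do not prove that damped best responses, or any other algorithm, converge. We have assumed finitely many states. We also do not know whether Theorem 8 holds for every non-monotone latency with a single origin–destination pair.

## 7 Conclusion

Continuous nondecreasing latencies suffice for the existence of a fragmented obedient equilibrium. The obedient sets can jump, but the optimal obedient cost cannot. Existence extends to several origin–destination pairs, heterogeneous tolerances, and finite private information, and in that setting the class of continuous latencies cannot be enlarged.

## A Proof of the Existence Theorem

### A.1 The Discontinuity Example

*Proof of Proposition 1.* Let mediator 2 send all its demand to link 2 with probability $p$, and all of it to link 1 otherwise. This policy is weakly continuous in $p$. Whatever flow $x\in[0,1]$ mediator 1 sends to link 2, the latency of that link is $1$ in the first case and $0$ in the second.

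The constraint for recommending link 1 always holds. By independence, the constraint for recommending link 2 is $\mathbb E[x](p-\epsilon)\le0$. At $p=\epsilon$, every policy is obedient. For $p>\epsilon$, the only obedient policy has $x=0$ almost surely. As $p\downarrow\epsilon$, the policy $x=1$ is therefore not a limit of obedient policies. ∎

### A.2 Continuity in Policies and Parameters

Each $\Delta(\mathcal F_k)$ is compact and metrizable (Aliprantis and Border, 2006, Theorem 15.11). Hence $\Phi$ is a nonempty, compact, convex, metrizable subset of a locally convex Hausdorff space, namely a finite product of spaces of signed measures with their weak topologies.

We use the following theorem of Fan (1952) and Glicksberg (1952), which extends Kakutani's. A correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values.

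**Lemma 10 (Joint continuity).** *The quantities $D_{rq}(P)$, $J_k(\tau_kP,\tau_{-k})$, $J_k(\tau)$, and $\eta_k(\tau)$ are jointly continuous in $(\tau,P,c,\epsilon)$.*

*Proof.* Let $(\tau^n,P^n,c^n,\epsilon^n)\to(\tau,P,c,\epsilon)$. In each state, the product law of the flows converges weakly because each factor does.

The first three quantities, and each expectation in (2), have the form $\mathbb E_\tau[H(\omega,f)]$ with $H$ continuous in $f$. All loads lie in $[0,\sum_is_i]$, where the limit latencies are uniformly continuous. The corresponding integrands $H^n$ therefore converge to $H$ uniformly, and
$$
\big|\mathbb E_{\tau^n}[H^n]-\mathbb E_\tau[H]\big|\le\|H^n-H\|_\infty+\big|\mathbb E_{\tau^n}[H]-\mathbb E_\tau[H]\big|\to0 .
$$
Finite sums and maxima preserve continuity, which covers $\eta_k$. ∎

### A.3 The Repair

*Proof of Lemma 2.*

*(a) Existence.* The reassignments form a product of simplices. Map $P$ to the set of reassignments $Q$ that minimize $\sum_{r\sim q}Q_{rq}D_{rq}(P)$. This correspondence has nonempty convex values, and its graph is closed by Lemma 10. It therefore has a fixed point $P$. The minimization separates by rows, so $P_{rq}>0$ only if $q$ minimizes $D_{rq}(P)$ within the class of $r$. This is (3).

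For the remaining parts, write
$$
g'=gP,\qquad C_r=C_r(g,f^{(-k)}),\qquad C'_r=C_r(g',f^{(-k)}),\qquad m_r=\mathbb E[g_r].
$$
Dot products are over $\mathcal R^k$.

*(b) Obedience.* Fix $q\sim q'$. If $P_{rq}>0$, then (3) gives
$$
\mathbb E[g_r(C'_q-C'_{q'})]\le m_r(\sigma_{rq'}-\sigma_{rq})\le m_r\epsilon_r=m_r\epsilon_q .
$$
Multiplying by $P_{rq}$ and summing over $r$ yields $\mathbb E[g'_q(C'_q-C'_{q'}-\epsilon_q)]\le0$. This is (1) for $\tau_kP$.

*(c) The load inequality.* Let $S=\sum_{r\sim q}m_rP_{rq}\sigma_{rq}\ge0$ be the expected total charge. Each maximum in (2) is at least the average of its terms with weights $P_{rq}$. Hence
$$
\mathbb E[g\cdot C]-\mathbb E[g'\cdot C]-S\le\eta_k(\tau). \tag{5}
$$
Taking $q'=r$ in (3) and summing over $q$ gives $\sum_{q\sim r}P_{rq}D_{rq}(P)\le D_{rr}(P)$. Summing over $r$,
$$
\mathbb E[g'\cdot C']+S-\mathbb E[g\cdot C']\le0. \tag{6}
$$
When (5) and (6) are added, the charges cancel:
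$$
\mathbb E[(g'-g)\cdot(C'-C)]\le\eta_k(\tau).
$$
Rival flows are the same before and after the reassignment, so $u_e(g')-u_e(g)=F'_e-F_e$. Expanding route costs into edge latencies gives
$$
(g'-g)\cdot(C'-C)=\sum_e(F'_e-F_e)\big(c^\omega_e(F'_e)-c^\omega_e(F_e)\big),
$$
which proves (4).

*(d) Obedient policies.* Now $\eta_k(\tau)=0$. Each product in (4) is nonnegative because $c_e^\omega$ is nondecreasing, so each vanishes almost surely. Whichever factor is zero, we have $c_e^\omega(F'_e)=c_e^\omega(F_e)$. Thus $C'=C$ almost surely, and (6) gives
$$
J_k(\tau_kP,\tau_{-k})=\mathbb E[g'\cdot C']\le\mathbb E[g\cdot C]-S\le J_k(\tau).\qquad∎
$$

### A.4 Continuity of the Value and the Fixed Point

*Proof of Proposition 3.* Call $z=(\tau_{-k},c,\epsilon)$ an environment, and write $J_k(\tau_k;z)$ and $V_k(z)$. The obedient set is nonempty by Lemma 2(a) and (b). It is the zero set of the continuous function $\eta_k$ on $\Phi_k$, so it is compact. The infimum is therefore attained. Now let $z^n\to z$.

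*Lower bound.* Choose a best response $\tau_k^n$ in each $z^n$. Pass to a subsequence along which $V_k(z^n)$ tends to its lower limit and $\tau_k^n$ converges to some $\tau_k$. By Lemma 10, $\tau_k$ is obedient in $z$, and
$$
V_k(z)\le J_k(\tau_k;z)=\liminf_nV_k(z^n).
$$

*Upper bound.* Fix a best response $\rho$ in $z$. For each $n$, let $P^n$ be a stable reassignment for the policy $\rho$ in the environment $z^n$. By Lemma 2(b), $\rho P^n$ is obedient in $z^n$, so $V_k(z^n)\le J_k(\rho P^n;z^n)$.

Pass to a subsequence along which $V_k(z^n)$ tends to its upper limit and $P^n$ converges to some reassignment $P$. By Lemma 10, the inequalities (3) hold in the limit. Hence $P$ is stable for $\rho$ in $z$. Since $\rho$ is obedient in $z$, Lemma 10 and Lemma 2(d) give
$$
\limsup_nV_k(z^n)\le J_k(\rho P;z)\le J_k(\rho;z)=V_k(z).\qquad∎
$$

*Proof of Theorem 4.* For every $k$,
$$
BR_k(\tau_{-k})=\big\{\tau_k\in\Phi_k:\ \eta_k(\tau)=0,\ \ J_k(\tau)\le V_k(\tau_{-k})\big\}. \tag{7}
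$$
This set is nonempty by Proposition 3. It is convex because $J_k$ and the constraints (1) are affine in $\tau_k$. The functions $\eta_k$, $J_k$, and $V_k$ are continuous, so $BR_k$ has a closed graph.

The correspondence $\tau\mapsto\prod_kBR_k(\tau_{-k})$ on $\Phi$ thus satisfies the hypotheses of the fixed-point theorem. Its fixed points are exactly the FOE. They form a closed subset of the compact space $\Phi$. ∎

## B Proofs for Approximate Obedience and Finite Support

*Proof of Corollary 5.* Let $\tau$ be the limit of a subsequence. Lemma 10 gives $\eta_k(\tau)=0$ for every $k$. Lemma 10 and Proposition 3 give $J_k(\tau)\le V_k(\tau_{-k})$. By (7), $\tau$ is an FOE. ∎

*Proof of Theorem 6.* The first inequality follows from Lemma 2(b). For the second, keep the notation of Appendix A.3 and put $\delta_e=c^\omega_e(F'_e)-c^\omega_e(F_e)$. A nondecreasing $L$-Lipschitz latency satisfies $\delta_e^2\le L(F'_e-F_e)\delta_e$. Hence (4) gives
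$$
\mathbb E\sum_e\delta_e^2\le L\,\eta_k(\tau).
$$
Also $u_e(g)\le d_k$ and $\sum_eu_e(g)\le Nd_k$, so $\sum_eu_e(g)^2\le Nd_k^2$. By (6) and the Cauchy–Schwarz inequality,
$$
J_k(\tau_kP,\tau_{-k})\le\mathbb E[g\cdot C']=J_k(\tau)+\mathbb E\sum_eu_e(g)\delta_e\le J_k(\tau)+d_k\sqrt{NL\,\eta_k(\tau)} .
$$

*Sharpness.* Take one mediator with unit demand, $\epsilon=0$, and two parallel links with latencies $1$ and $w$. Here $d_1=N=L=1$. Let $x$ be the flow on the constant link. Obedience requires $\mathbb E[x^2]\le0$, so $V_1=1$. The deterministic policy with $x\in(0,1)$ has $\eta_1=x^2$ and $J_1=1-x+x^2$. Therefore $V_1-J_1=(1-x)\sqrt{\eta_1}$, and both claims follow as $x\downarrow0$. ∎

*Proof of Corollary 7.* Start from an FOE, and fix a mediator $k$ and a signal $\theta$. Consider the following continuous functions of $g\in\mathcal F_k$:

- the powers $u_e(g)^j$ for $e\in E$ and $1\le j\le p$;
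- the conditional expectation of the integrand of $J_k$, given signal $\theta$ and own flow $g$, against the current rivals;
- the same conditional expectation of each integrand in (1) with $r\ne q$.

There are $n=p|E|+1+\sum_{i\in I_k}|\mathcal R_i|(|\mathcal R_i|-1)$ functions. Their mean vector under $\tau_k(\cdot\mid\theta)$ lies in the convex hull of their compact joint range in $\mathbb R^n$. By Carathéodory's theorem, a measure with at most $n+1$ atoms has the same means. Replace $\tau_k(\cdot\mid\theta)$ by this measure.

Mediator $k$ keeps its cost and remains obedient, so it still best responds. Conditional on the state and all other flows, each edge latency is a polynomial of degree at most $p$ in $u_e(g)$. Its expectation over $g$ is therefore unchanged. So, for every policy of any other mediator, that mediator's objective and obedience expressions are unchanged.

The new profile is thus an FOE. Repeating the replacement for each pair $(k,\theta)$ completes the proof. ∎

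## C Proofs of Nonexistence

### C.1 An Arbitrary Non-monotone Latency

*Proof of Theorem 8.*

*Parameters.* By continuity, there are $0<w_0<w'$ with $c(w_0)>c(w')$. Let $w_1$ be the smallest minimizer of $c$ on $[w_0,w']$, and put $b=w_1-w_0>0$. Then $c(w_0+x)>c(w_1)$ for $0\le x<b$, so
$$
\gamma:=\tfrac12\min_{0\le x\le b/2}\big(c(w_0+x)-c(w_1)\big)>0 .
$$
Define $\varphi(w)=0$ for $w\le b$, and
$$
\varphi(w)=(w-b)+\max_{b\le t\le w}\big(c(w_1)-c(w_0+t)\big)\qquad\text{for } w\ge b .
$$
The two formulas agree at $b$, and $\varphi$ is continuous, nonnegative, and nondecreasing. Choose demands satisfying
$$
s_1>b,\quad s_1\gamma>b\epsilon,\qquad 0<s_2\le b/4,\quad \varphi(b+s_2)<\gamma/2,\qquad s_3=w_0 .
$$
Let $h$ equal $0$ on $[0,s_1-b/4]$, equal $\gamma$ on $[s_1,\infty)$, and be linear in between.

*Network.* Place edges $e_0,e_1,e_2$, with latencies $c,\varphi,h$, consecutively along a directed path. The route sets are listed below. Each route is completed to a path between its class's origin and destination by constant-latency edges that no other route uses.

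| Mediator | Route | Shared edges | Total constant latency |
|---|---|---|---|
| 1 | $A$ | $e_0,e_1$ | $\epsilon$ |
| 1 | $B$ | $e_2$ | $c(w_1)$ |
| 2 | $U$ | $e_1,e_2$ | $0$ |
| 2 | $W$ | none | $\gamma/2$ |
| 3 | its only route | $e_0$ | $0$ |

With flow $x$ on $A$ and flow $y$ on $U$, the costs are
$$
\begin{aligned}
C_A&=c(w_0+x)+\varphi(x+y)+\epsilon, & C_B&=c(w_1)+h(s_1-x+y),\\
C_U&=\varphi(x+y)+h(s_1-x+y), & C_W&=\gamma/2 .
\end{aligned}
$$

*Obedience of mediator 1.* Let $\Gamma(x,y)=C_A-C_B-\epsilon$. Whenever $x>b/2$, we have $s_1-x+y\le s_1-b/4$, so the $h$ term vanishes. There are three cases.

- If $x\le b/2$, then $\Gamma\ge2\gamma-\gamma>0$.
- If $b/2<x<b$, then $\Gamma\ge c(w_0+x)-c(w_1)>0$.
- If $x\ge b$, taking $t=x$ in the definition of $\varphi(x+y)$ gives $\Gamma\ge x+y-b$.

Since $\Gamma(b,0)=0$, the function $\Gamma$ is nonnegative and vanishes only at $(b,0)$.

Suppose an FOE exists, and let $X$ and $Y$ be its independent random flows on $A$ and $U$. Obedience requires $\mathbb E[X\,\Gamma(X,Y)]\le0$. Hence, almost surely,
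$$
X=0\quad\text{or}\quad(X,Y)=(b,0). \tag{8}
$$

*Case 1: $\mathbb P(Y>0)>0$.* By (8) and independence, $X=0$ almost surely. Then $C_U\ge\gamma>C_W$ for every $y$. The policy $y=0$ is obedient and strictly cheaper for mediator 2, a contradiction.

*Case 2: $Y=0$ almost surely.* By (8), $X\in\{0,b\}$. The deterministic policy $x=b$ is obedient, since it gives $C_A=C_B+\epsilon$. It costs $s_1c(w_1)+b\epsilon$, whereas the flow $x=0$ costs $s_1c(w_1)+s_1\gamma$, which is larger. Optimality therefore forces $X=b$ almost surely.

Against this policy, the choice $y=s_2$ gives $C_U=\varphi(b+s_2)<C_W$. It is obedient and strictly cheaper for mediator 2 than $y=0$, again a contradiction. ∎

### C.2 Two Parallel Links

*Proof of Proposition 9.* Multiplying all latencies and the tolerance by the same positive number preserves the equilibria, so take $\epsilon=1$. Let $s_1=8$ and $s_2=2$. Let $\psi$ be the piecewise-linear function on $[0,10]$ through the points
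$$
(0,2),\quad(1,\tfrac23),\quad(8,\tfrac23),\quad(9,0),\quad(10,0).
$$
For $w\in[0,10]$, set
$$
c_1(w)=\psi(w)+1+\operatorname{dist}(w,\{8,9\}),\qquad c_2(w)=\psi(10-w),
$$
and keep both functions constant beyond $10$. Both are continuous and nonnegative, and $c_2$ is nondecreasing.

Let $X$ and $Y$ be the two mediators' flows on link 1, and put $Z=X+Y$. Then $C_1-C_2-1=\operatorname{dist}(Z,\{8,9\})$. A policy is therefore obedient exactly when, almost surely, its own flow on link 1 is zero or $Z\in\{8,9\}$. When a mediator is obedient, its cost per unit of demand is
$$
\mathbb E[\psi(Z)+X/8]\ \text{ for mediator 1},\qquad \mathbb E[\psi(Z)+Y/2]\ \text{ for mediator 2}.
$$
In particular, if mediator 2 adds one unit to link 1 and thereby moves $Z$ from $8$ to $9$, its unit cost falls by $1/6$.

Suppose an FOE exists. If $Y=0$ almost surely, mediator 1 can use only $X=0$ and $X=8$, with unit costs $2$ and $5/3$. It chooses $X=8$, and mediator 2 then gains by choosing $Y=1$.

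Hence $\mathbb P(Y>0)>0$. On that event $Z\ge8$, so $X\ge6$. By independence, $X\ge6$ almost surely. Obedience of mediator 1 then gives $Z\in\{8,9\}$ almost surely.

The sum of two independent nonconstant random variables has at least three support points. If $Y$ were nonconstant, $X$ would thus be constant and $Y$ would take two values one unit apart. Mediator 2 would gain by always using the larger. So $Y$ equals a constant $y\in(0,2]$, and two cases remain.

- If $y<1$, then $9-y>s_1$, so $X=8-y$. Mediator 2 gains by moving to $y+1\le2$.
- If $y\ge1$, mediator 1 can obtain unit cost $\psi(y)=2/3$ with the obedient policy $X=0$. Its equilibrium flows lie in $\{8-y,9-y\}$, whose unit costs are $2/3+(8-y)/8$ and $(9-y)/8\ge7/8$. Both exceed $2/3$.

Each case contradicts optimality, so there is no FOE. ∎
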